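\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bl}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SLE}{\mathrm{SLE}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cost}{cost}
\allowdisplaybreaks

\title[Flow lines and level lines of interpolated free fields]{Flow Lines and Level Lines of the Interpolated Gaussian Free Fields}
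\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gaussian fields $\mathfrak{C}_{a,b}$, obtained by Raposo from corners of Wigner matrices, differ from the Gaussian Free Field in two Fourier modes. For $(a,b)\neq(1,2)$ they are singular with respect to it in every open set. We ask whether their flow lines between the boundary points $1$ and $-1$ are nevertheless SLE curves, and we find a transition at $\kappa=4$. For $\kappa<4$ we construct flow lines with law equivalent to $\SLE_\kappa$, run up to stopping times which tend to infinity under the $\SLE_\kappa$ law. This includes the conditioned fields. For $\kappa=4$ and $(a,b)\neq(1,2)$ no such construction is possible: any level line, however short, is singular with respect to $\SLE_4$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Although the Gaussian Free Field (GFF) is not a function, it has level lines, which are $\SLE_4$ curves \cite{SS13}, and flow lines, which are $\SLE_\kappa$ curves with $\kappa<4$ \cite{Du09,Sh16,MS16}. These couplings have been extended to other boundary conditions \cite{IK13,LW21}, to fields with logarithmic singularities \cite{LLW26} and to the massive field \cite{BBC09,MaS10,Pa23}. In all of these works the field is locally absolutely continuous with respect to the GFF, away from the boundary and from marked points.

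Raposo \cite{Ra26} recently introduced a family $\mathfrak{C}_{a,b}$, with $a\geq0$ and $b\geq1$, which describes the height function of the corners of a Wigner matrix. It is the GFF on the upper half-plane with the first two Fourier modes multiplied by $\sqrt a$ and $\sqrt{b-1}$. The family contains the GFF at $(1,2)$, the conditioned field of standard Young tableaux \cite{Ra25} at $(0,2)$, and the field of domino tilings in a random environment \cite{BPZ25} at $(2,2)$. The modes are as rough as Brownian motion, and for this reason local absolute continuity fails everywhere, see Remark \ref{RemSing}.

In this paper we ask whether a single flow line or level line can tell $\mathfrak{C}_{a,b}$ from the GFF. The answer is the same for all $(a,b)\neq(1,2)$, and it changes exactly at $\kappa=4$.

We work in the strip $\St=\{z=s+i\theta:0<\theta<\pi\}$ with the field $\Phi(z)=\sqrt{2\pi}\,\mathfrak{C}_{a,b}(e^z)$. Put $k_1=a-1$, $k_2=b-2$ and $k_j=0$ for $j\geq3$. The covariance kernel of $\Phi$ is
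\[
\sum_{j\geq1}\frac{2(1+k_j)}{j}\,e^{-j|s-s'|}\sin(j\theta)\sin(j\theta').
\]
Let $\mathcal H=H^1_0(\St)$, with inner product $(g,\phi)=\frac1{2\pi}\int\nabla g\cdot\nabla\phi$ and norm $\|\cdot\|_\nabla$. For rough $g$ and smooth $\phi$ we read $(g,\phi)$ as $-\frac1{2\pi}\int g\Delta\phi$. Then $(\Phi,\phi)$ has variance $((1+K)\phi,\phi)$, where
\[
Kg=\sum_{j=1,2}k_j\,\widehat g_j(s)\sin(j\theta),\qquad \widehat g_j(s)=\frac2\pi\int_0^\pi g(s+i\theta)\sin(j\theta)\,d\theta .
\]
Note that $\widehat g_j(s)=(g,\Gamma_{s,j})$ for $\Gamma_{s,j}(x+i\theta)=\frac2je^{-j|x-s|}\sin(j\theta)$. Denote by $\Cc^0$ the space of continuous functions on $\overline\St$ vanishing on $\partial\St$ and at infinity. A \emph{test function} is a $\phi\in\Cc^0$ with $\Delta\phi\in C_c^\infty(\St)$.

Fix $\kappa\in(0,4]$. By a \emph{curve} we mean a simple curve $\gamma$ in $\St$ started at $0$ and aimed at $i\pi$. These two points correspond to $1$ and $-1$ in the half-plane. We parametrize $\tanh(\gamma/2)$ by capacity, so that its Loewner maps satisfy $\partial_tg_t=2/(g_t-\sqrt\kappa B_t)$ for a continuous function $B$. The curve is an $\SLE_\kappa$ when $B$ is a standard Brownian motion. On $D_t=\St\setminus\gamma[0,t]$ set
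\[
Z_t=g_t(\tanh(z/2))-\sqrt\kappa B_t,\quad
\mathfrak h_t=-\tfrac2{\sqrt\kappa}\arg Z_t-\big(\tfrac2{\sqrt\kappa}-\tfrac{\sqrt\kappa}2\big)\arg Z_t',\quad h_t=\mathfrak h_t-\mathfrak h_0 .
\]
Let $P_t$ be the operator which replaces a function in $D_t$ by the harmonic extension of its values on $\partial D_t$. It is a contraction on $\Cc^0$ and an orthogonal projection on $\mathcal H$.

For the GFF, $\gamma$ is a flow line of $\Phi+\mathfrak h_0$ if, given $\gamma[0,t]$, the field has the law of $\Phi$ conditioned on $P_t\Phi=h_t$. We keep this definition. For the covariance $1+K$, the usual formulas of Gaussian conditioning give the mean and covariance
\begin{equation}\label{EqCond}
\begin{gathered}
M_t=h_t+(1-P_t)m_t,\qquad\text{where }m_t=(1+KP_t)^{-1}Kh_t,\\
\Sigma_t=(1-P_t)+(1-P_t)(1+KP_t)^{-1}K(1-P_t).
\end{gathered}
\end{equation}
These expressions make sense if $\gamma[0,t]$ has zero area, $h_t\in L^2(\St)$, $Kh_t\in\Cc^0$ and $1+KP_t$ is invertible on $\Cc^0$. We then call $\gamma[0,t]$ \emph{admissible}.

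\begin{definition}\label{DefFlow}
A \emph{$\kappa$-flow line} of $\mathfrak{C}_{a,b}$ is a random curve $\gamma[0,\tau]$ of random duration $\tau\leq\infty$, coupled with $\Phi$, whose initial segments are admissible and which has the following property. Let $(\F_t)$ be the right-continuous filtration of the curve. For every bounded stopping time $\sigma\leq\tau$ and every test function $\phi$, the conditional law of $(\Phi,\phi)$ given $\F_\sigma$ is Gaussian with mean $(M_\sigma,\phi)$ and variance $(\Sigma_\sigma\phi,\phi)$. A \emph{level line} is a $4$-flow line.
\end{definition}

\begin{theorem}\label{ThmMain}
Let $a\geq0$, $b\geq1$ and $(a,b)\neq(1,2)$.
\begin{enumerate}
\item Let $0<\kappa<4$. There are stopping times $\tau_n$, increasing to infinity almost surely under the $\SLE_\kappa$ law, such that for each $n$ the field $\mathfrak{C}_{a,b}$ has a $\kappa$-flow line $\gamma[0,\tau_n]$. Its law is unique, and is mutually absolutely continuous with that of $\SLE_\kappa$ stopped at $\tau_n$.
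\item If $\gamma[0,\tau]$ is a level line of $\mathfrak{C}_{a,b}$ and $t>0$, then the law of $\gamma[0,t]$ on the event $\{\tau>t\}$ is singular with respect to that of $\SLE_4$ run up to time $t$.
\end{enumerate}
\end{theorem}

The same transition can be seen without Definition \ref{DefFlow}. Let $J_N$ be the orthogonal projection onto the span of the $\Gamma_{s,j}$ with $j=1,2$ and $s\in2^{-N}\Z\cap[-N,N]$. Let $\Phi_N$ be the field with covariance $1+K_N$, where $K_N=(1-\frac1N)J_NK$. These fields converge in law to $\Phi$. Each is equivalent to the GFF, and the flow line is a function of the GFF \cite{SS13,MS16}, so $\Phi_N$ has a flow line in the classical sense. Denote by $\ell_t^N$ the density of its law up to time $t$ with respect to $\SLE_\kappa$.

\begin{theorem}\label{ThmApprox}
Let $(a,b)$ be as in Theorem \ref{ThmMain} and let $t>0$. Under the $\SLE_\kappa$ law, $\ell^N_t$ converges in probability as $N\to\infty$. For $\kappa<4$ the limit is almost surely positive. For $\kappa=4$ it is zero, so the total variation distance between the level line of $\Phi_N$ and $\SLE_4$ on $[0,t]$ tends to $1$.
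\end{theorem}

Both results come from a statement about ordinary SLE. Put $H_t=\Im(2/Z_t)$ and $v_t(g)=(H_t,g)$. We extend $v_t$ to H\"older functions in Section \ref{Sec2}, and we show in Section \ref{Sec4} that the driving function $B$ of a flow line has drift
\[
\beta_t=v_t(m_t).
\]

\begin{theorem}\label{ThmDrift}
Let $(a,b)$ be as in Theorem \ref{ThmMain} and let $\gamma$ be an $\SLE_\kappa$ with $0<\kappa\leq4$. The following hold almost surely.
\begin{enumerate}
\item Every initial segment is admissible and $\beta$ is locally integrable. If $\kappa<4$, then $\beta$ is locally square integrable.
\item If $\kappa=4$, then $\int_0^t\beta_u^2\,du=\infty$ for every $t>0$.
\end{enumerate}
\end{theorem}

Informally, a curve of dimension $d=1+\kappa/8$ meets $\eps^{1-d}$ boxes of side $\eps$ in a column of $\St$. What it learns there about the two modes gives $m_t$ increments of size $\eps^{(3-d)/2}$ across the column. The curve feels a bias of this size in each of the $\eps^{-d}$ boxes that it visits. The scale $\eps$ therefore contributes $\eps^{3-2d}$ to $\int\beta^2$, and the level line, with $d=3/2$, is exactly the marginal case.

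\begin{remark}\label{RemSing}
Put $\mathsf k(\theta,\theta')=\sum_jk_j\sin(j\theta)\sin(j\theta')$. If $(a,b)\neq(1,2)$, then $\mathsf k(\theta,\theta)$ has finitely many zeros. Take bump functions $\psi$ and $\omega$ with $\iint\mathsf k(\theta,\theta')\omega(\theta)\omega(\theta')\neq0$, and pair the field with disjoint translates of $\psi(s/\eps)\omega(\theta)$. This gives i.i.d.\ Gaussian variables both for $\Phi$ and for the GFF, and the ratio of the two variances has a limit different from $1$ as $\eps\to0$. By the law of large numbers, the two fields are mutually singular in every open set.
\end{remark}

\begin{remark}
We do not prove that $\tau_n\to\infty$ almost surely under the law of the flow line itself, and we do not construct the singular level line. The range $\kappa>4$ is not treated.
\end{remark}

Our use of Hadamard's formula follows \cite{Du09,IK13}. Describing a perturbed field through a Girsanov drift is the approach taken for the massive field in \cite{BBC09,MaS10,Pa23}, and $m_t$ plays the role of a Kalman--Bucy filter. Proving singularity by adding small biases over many boxes is an idea of Nolin and Werner \cite{NW09} for near-critical percolation. Here there is no power of $\eps$ to spare, and the bias is produced by the past of the curve itself. We deal with this by comparing, in each box, two continuations of the curve which together form a grid. At least one of them must spend energy.

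\section{Proof of Theorem \ref{ThmDrift}, item (1)}\label{Sec2}

We use the Koebe and Beurling estimates as in \cite{La05}. Let $\Cc^\alpha\subset\Cc^0$ be the space of $\alpha$-H\"older functions, with norm $\|\cdot\|_\alpha$ including the supremum norm. Smooth functions $\phi$ are understood to lie in $\Cc^0$ and to have bounded derivatives. A \emph{cutoff at scale $\eps$} is a function $0\leq\chi\leq1$ with $|\nabla^l\chi|\leq C\eps^{-l}$ for $l\leq2$.

We start with an arbitrary curve of zero area. Let $N_\eps(t)=\{z\in\St:\dist(z,\gamma[0,t])<\eps\}$ and $t_z=\inf\{t:z\in N_\eps(t)\}$. Let $G_t(z,w)\sim-\log|z-w|$ be the Green function of $D_t$. We have $H_t\leq0$, and Hadamard's formula reads
\[
\partial_tG_t(z,w)=-H_t(z)H_t(w).
\]
A Brownian motion started in $N_\eps(t)$ leaves $D_t$ within time $\eps^2$ with probability bounded below. By the Markov property,
\begin{equation}\label{EqOcc}
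\int_{N_\eps(t)}G_t(z,w)\,dw\leq C\eps^2\qquad\text{for all }z .
\end{equation}

\begin{lemma}\label{LemV}
Let $V_\eps(t)=\eps^{-2}\int_{N_\eps(t)}|H_t|$. For smooth $\phi$,
\[
|v_t(\phi)|\leq CV_\eps(t)\max_{l\leq2}\eps^l\|\nabla^l\phi\|_\infty,\qquad\int_0^TV_\eps(t)^2dt\leq C\eps^{-2}|N_\eps(T)| .
\]
\end{lemma}
\begin{proof}
Take a cutoff $\chi$ at scale $\eps$, equal to $1$ near $\gamma[0,t]$ and vanishing outside $N_\eps(t)$. The function $H_t$ is harmonic in $D_t$, vanishes on $\partial\St\setminus\{0\}$ and decays exponentially. Green's formula gives $v_t(\phi)=v_t(\chi\phi)$, and the first bound follows. By Hadamard's formula,
\[
\int_0^TV_\eps(t)^2dt\leq2\eps^{-4}\iint_{t_w\leq t_z<T}G_{t_z}(z,w)\,dw\,dz .
\]
Here $w\in N_{2\eps}(t_z)$, so \eqref{EqOcc} gives the second bound.
\end{proof}

Extend $g\in\Cc^\alpha$ to the plane by odd reflections. Taking differences of its radial mollifications at dyadic scales, write $g=\sum_{l\geq0}g^{(l)}$ with $\|\nabla^rg^{(l)}\|_\infty\leq C2^{l(r-\alpha)}\|g\|_\alpha$ for $r\leq2$. We define
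\[
v_t(g)=\sum_lv_t(g^{(l)}),\qquad V^\alpha=\sum_l2^{-l\alpha}V_{2^{-l}},
\]
so that $|v_t(g)|\leq CV^\alpha(t)\|g\|_\alpha$. This agrees with the previous definition on smooth functions. If $V^\alpha\in L^1[0,t]$, then
\begin{equation}\label{EqHad}
P_tg(z)=\int_0^tH_u(z)v_u(g)\,du,\qquad z\in D_t,\ g\in\Cc^\alpha .
\end{equation}
Indeed, for smooth $g$ this is Hadamard's formula applied to $g-P_tg=-\frac1{2\pi}G_t\Delta g$, and the general case follows by summation. Hadamard's formula also gives $\int_\sigma^{\sigma'}(\int H_uf)^2du\leq\iint G_\sigma(z,w)f(z)f(w)$. Hence, by duality, for $e\in L^2[\sigma,\sigma']$,
\begin{equation}\label{EqDual}
F=\int_\sigma^{\sigma'}H_ue_u\,du\in H^1_0(D_\sigma),\qquad\|F\|_\nabla\leq\|e\|_{L^2}.
\end{equation}

\begin{lemma}\label{LemFred}
Suppose that
\begin{equation}\label{EqSlice}
|\{\theta:s+i\theta\in N_\eps(T)\}|\leq L\eps^{0.45}\qquad\text{for all }s\in\R,\ \eps\leq1 .
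\end{equation}
Then $V^{0.9}\in L^2[0,T]$. For $t\leq T$ the operator $KP_t$ maps $\Cc^0\to\Cc^{0.45}$ and $\Cc^{0.45}\to\Cc^{0.9}$, with norms bounded in terms of $L,a,b$. Moreover $1+KP_t$ is invertible on $\Cc^0$, and the inverse is norm continuous in $t$.
\end{lemma}
\begin{proof}
Lemma \ref{LemV} gives $\|V_\eps\|_{L^2}\leq C\eps^{-0.775}$, which proves the first claim. Let $\eta\in\{0,0.45\}$ and $\|g\|_\eta\leq1$. Since $\eta<1/2$, the Beurling estimate gives $\|P_tg\|_\eta\leq C$. By reflection in $\partial\St$ and the gradient estimate for harmonic functions,
\[
|P_tg(z+\eps)-P_tg(z)|\leq C\eps\max\big(\eps,1\wedge\dist(z,\gamma[0,t])\big)^{\eta-1}.
\]
By \eqref{EqSlice} the integral of this over $\theta$ is $O(\eps^{\eta+0.45})$, which proves the mapping properties. As $P_tg$ decays exponentially, $KP_t$ is compact on $\Cc^0$. For $u<t$, the Beurling estimate bounds $|(P_t-P_u)g(z)|$ by $C(\operatorname{diam}\gamma[u,t]/|z-\gamma(u)|)^{1/2}$. Integrating over $\theta$ shows that $KP_t$ is norm continuous.

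By the Fredholm alternative it remains to prove injectivity. Suppose $m=-KP_tm$. Then $m\in\Cc^{0.9}$, so $g=P_tm$ lies in $\mathcal H$ by \eqref{EqHad} and \eqref{EqDual}. From $g=-P_tKg$ we get $((1+K)g,g)=0$. Since $1+K\geq0$, this forces $g=-Kg=m$. Thus $m$ has only two modes, and it is harmonic in a band along the top side of $\St$. Each mode is then a bounded solution of $\widehat m_j''=j^2\widehat m_j$, so $m=0$.
\end{proof}

From now until the end of Section \ref{Sec3}, $\gamma$ is an $\SLE_\kappa$ and $d=1+\kappa/8$. Fix $n$ and let $\bar T$ be the exit time of $\{|s|<n,\ \theta<\pi-1/n\}$. Constants may depend on $n,\kappa,a,b$.

We use the following consequence of \cite[Theorem 1.1]{RZ17}. Take distinct points $z_0=0,z_1,\dots,z_q$ of the closed half-plane and put $l_r=\min_{r'<r}|z_r-z_{r'}|$. The probability that $\SLE_\kappa$ from $0$ to $\infty$ comes within $\eps$ of all of them is at most $C_q\prod_r(1\wedge\eps/l_r)^{2-d}$. Summing this bound over $q$-tuples of grid points in a rectangle $R$ of width $\eps$ and height $r\geq\eps$ gives
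\begin{equation}\label{EqRect}
\big\|\,\eps^{-2}|R\cap N_\eps(\bar T)|\,\big\|_{L^q(\PP)}\leq C_q(r/\eps)^{d-1}.
\end{equation}
By the Borel--Cantelli lemma and Lemma \ref{LemV}, almost surely \eqref{EqSlice} holds at $T=\bar T$ for some $L$, and
\begin{equation}\label{EqV2}
\|V_{2^{-l}}\|_{L^2[0,\bar T]}=O(2^{l(d/2+\delta)})\qquad\text{for every }\delta>0 .
\end{equation}
For fixed $z$, write $Y_t=\Im Z_t$ and $\Theta_t=\arg Z_t$, and let $\Upsilon_t$ be the conformal radius of $D_t$ at $z$. Then $dY_t=H_t\,dt$, $d\log\Upsilon_t=-H_t^2dt$ and $dh_t=H_t\,dB_t$.

\begin{lemma}\label{LemHolder}
Almost surely $\sup_{t\leq\bar T}|h_t|\in L^2(\St)$. For all $q$,
\begin{equation}\label{EqKolm}
\Big\|\sup_{t\leq\bar T}|(h_t,\Gamma_{s,j}-\Gamma_{s',j})|\Big\|_{L^q(\PP)}\leq C_q|s-s'|^{(3-d)/2}.
\end{equation}
Consequently $t\mapsto Kh_t$ is continuous in $\Cc^{\alpha'}$ for every $\alpha'<(3-d)/2$.
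\end{lemma}
\begin{proof}
The total bracket of $h_t(z)$ is $\log(\Upsilon_0/\Upsilon_\infty)$. Its mean is bounded uniformly in $z$, by the one-point estimate above. Since $h_t$ decays exponentially for $|s|>n+1$, Doob's inequality gives the first claim.

For smooth exponentially decaying $\phi$, stochastic Fubini and \eqref{EqHad} show that $(h_t,\phi)=\int_0^tv_u(\phi)\,dB_u$ is a martingale with bracket $\|P_t\phi\|_\nabla^2$. We extend it to all $\phi\in\mathcal H$ by density. Suppose $\phi$ is supported in a rectangle $R$ as in \eqref{EqRect}, with $|\phi|\leq1$ and $|\nabla\phi|\leq1/\eps$. With $\chi$ as in Lemma \ref{LemV} we have $\|P_{\bar T}\phi\|_\nabla^2\leq\|\chi\phi\|^2_\nabla\leq C\eps^{-2}|R\cap N_\eps(\bar T)|$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{EqBDG}
\Big\|\sup_{t\leq\bar T}|(h_t,\phi)|\Big\|_{L^q(\PP)}\leq C_q(r/\eps)^{(d-1)/2}.
\end{equation}
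Now let $|s-s'|=\eps\leq1$. The function $\Gamma_{s,j}-\Gamma_{s',j}$ is $O(\eps e^{-|x-s|})$. So is its gradient, except between $s$ and $s'$, where the gradient is $O(1)$. A dyadic partition of unity in $|x-s|$ splits this function into a remainder of norm $O(\eps)$ in $\mathcal H$ and pieces supported in columns of widths $2^l\eps\leq1$. Each piece is $O(\eps)$ times a function to which \eqref{EqBDG} applies. Since $\sum_l\eps(2^l\eps)^{(1-d)/2}\leq C\eps^{(3-d)/2}$, we obtain \eqref{EqKolm}.

Kolmogorov's criterion, for a process indexed by $s$ with values in continuous functions of $t$, gives a H\"older version of $(h_t,\Gamma_{s,j})$. Integrating against smooth functions of $s$ identifies it with the $j$th mode of $h_t$.
\end{proof}

For $\kappa=4$ the exponents $d/2$ and $(3-d)/2$ coincide, so we need to improve on \eqref{EqV2} in a weaker norm. We use martingales of the type introduced in \cite{RS05}.

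\begin{lemma}\label{LemLp}
Let $\kappa=4$. Then
\begin{equation}\label{EqY}
\E[Y_{t_z}(z);\,t_z<\infty]\leq CY_0(z)\big(\eps/\Upsilon_0(z)\big)^{1.3}.
\end{equation}
Almost surely $V^{0.748}\in L^{17/9}[0,\bar T]$, and $t\mapsto\int_{U}|H_t|$ is in $L^{17/8}[0,\bar T]$ for every compact $U\subset\St$.
\end{lemma}
\begin{proof}
We have $d\Theta=-H\,dB$ and $d\log Y=-H^2dt/(2\sin^2\Theta)$. By It\^o's formula, the drift of $Y^\lambda\Upsilon^{-q}\sin^x\Theta$ is this process multiplied by
\[
\Big(\frac{x(x-1)-\lambda}{2\sin^2\Theta}+q-\frac{x^2}2\Big)H^2dt .
\]
Take $\lambda=1$ and $q=1.3$. For $x=(1+\sqrt5)/2$ the expression in parentheses is a negative constant, as $x^2/2>1.309$. For $x=0$ it is at most $1.3$, and it is negative when $\sin\Theta$ is small. So $Y\Upsilon^{-1.3}(\sin^{(1+\sqrt5)/2}\Theta+c)$ is a supermartingale for a small $c>0$. Since $\Upsilon_{t_z}\leq4\eps$, this gives \eqref{EqY}.

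Next, $\int_{t_z}^\infty|H_t(z)|\,dt\leq Y_{t_z}(z)$. Near the bottom side both $Y_0$ and $\Upsilon_0$ are comparable to $\theta$, so \eqref{EqY} is integrable in $z$ and gives $\E\|V_\eps\|_{L^1}\leq C\eps^{-0.7}$. By Lemma \ref{LemV} and \eqref{EqRect}, $\E\|V_\eps\|_{L^2}\leq C\eps^{-3/4}$. H\"older's inequality with weights $1/17$ and $16/17$ yields $\E\|V_\eps\|_{L^{17/9}}\leq C\eps^{-12.7/17}$, and $12.7/17<0.748$.

Finally take $\lambda=-1/8$, $q=0$ and $x=1/2$. The drift is then at most $-\frac1{16}Y^{-1/8}H^2dt$. As $|H|\leq2/Y$, we get $\E\int_0^\infty|H_t(z)|^{17/8}dt\leq CY_0(z)^{-1/8}$, which we integrate over $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDrift}, item (1)]
Set $\alpha=3/4$ if $\kappa<4$ and $\alpha=0.748$ if $\kappa=4$. Fix $\alpha'$ with $\alpha<\alpha'<\min(0.9,(3-d)/2)$. By Lemmas \ref{LemFred} and \ref{LemHolder}, all segments up to $\bar T$ are admissible and $m_t$ is continuous in $\Cc^0$. Applying Lemma \ref{LemFred} twice to the identity $m_t=Kh_t-KP_tm_t$ gives
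\begin{equation}\label{EqRem}
\sup_{t\leq\bar T}\|m_t-Kh_t\|_{0.9}<\infty .
\end{equation}
So $m_t$ is bounded in $\Cc^{\alpha'}$ and continuous in $\Cc^\alpha$, and $\beta=O(V^\alpha)$. We have $V^\alpha\in L^2$ for $\kappa<4$ by \eqref{EqV2}, and $V^\alpha\in L^1$ for $\kappa=4$ by Lemma \ref{LemLp}. Letting $n\to\infty$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{ThmDrift}, item (2)}\label{Sec3}

In this section $\kappa=4$. Fix $t_0>0$, and put $T=t_0\wedge\bar T$ and $\mathcal E=\{\int_0^T\beta^2<\infty\}$. We must show that $\PP(\mathcal E)=0$. Let $U\subset\St$ be a closed rectangle inside the region defining $\bar T$, on which $\mathsf k(\theta,\theta)\neq0$. Let $\eps$ be small and let $\mathcal Z$ be the intersection of $U$ with a translate of $\eps\Z^2$. We write $\Bl(z,r)$ for an open disc.

\subsection{Trials}
For $z\in\mathcal Z$ with $t_z<\infty$, let $f_z=Z_{t_z}/Y_{t_z}(z)$. It maps the future of the curve to an $\SLE_4$ in the half-plane which is independent of $\F_{t_z}$. Put $r_0=1/100$ and let $w_z$ be a point of $i+\frac{r_0}{10}\Z$ nearest to $f_z(z)$. By the Koebe theorems, $f_z^{-1}$ is $3\eps$-Lipschitz on $\Bl(w_z,2r_0)$, and for an absolute constant $c_1>0$,
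\[
\Bl(z,c_1\eps)\subset f_z^{-1}\big(\Bl(w_z,r_0/4)\big),\qquad f_z^{-1}\big(\Bl(w_z,2r_0)\big)\subset\Bl(z,\eps/10).
\]
Let $\sigma_z$ be the first time after $t_z$ at which $f_z(\gamma)$ hits $\overline{\Bl}(w_z,r_0)$, and let $\sigma_z'$ be its next exit time from $\Bl(w_z,2r_0)$. We call $[\sigma_z,\sigma'_z]$ the \emph{trial at $z$}. During it the curve stays in $\overline\Bl(z,\eps/10)$, so distinct trials are disjoint. We only count trials that start before $\bar T$, and these also end before $\bar T$.

Let $1/\eta\geq10$ be an integer. Cut the square of side $r_0$ centered at $w_z$ into $1/\eta$ equal horizontal rectangles. Let $E_1$ be the event that $f_z(\gamma)$ crosses each of them lengthwise during the trial. Define $E_2$ in the same way with vertical rectangles, and set
\[
p_z^\eta=\min\big(\PP(E_1\mid\F_{\sigma_z}),\PP(E_2\mid\F_{\sigma_z})\big).
\]
With positive probability, SLE reaches any neighborhood of the end of a given simple path from its starting point before leaving a given neighborhood of that path \cite[Lemma 2.3]{MW17}. Applied to a zigzag path, this shows that $p_z^\eta>0$ almost surely.

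Fix a nonzero even bump function $\psi\geq0$ whose support is so small that
\[
\psi_z(s+i\theta)=\psi\big((s-\Re z)/\eps\big)\,\psi\big((\theta-\Im z)/\eps\big)
\]
is supported in $\Bl(z,c_1\eps)$. For $g\in\Cc^0$, let $\osc_{z,\eta}(g)$ be the supremum of $|g(x)-g(x')|$ over $x,x'\in\Bl(z,\eps)$ with $|x-x'|\leq\eta\eps$. Let $\cost_z(g)$ be the infimum of $\|e\|_{L^2[\sigma_z,\sigma_z']}$ over all $e$ such that
\begin{equation}\label{EqCost}
\int_{\Bl(z,\eps)}\Big|(P_{\sigma_z'}-P_{\sigma_z})g-\int_{\sigma_z}^{\sigma_z'}H_ue_u\,du\Big|<\eps^{20}.
\end{equation}

The next lemma says that a function which is far from harmonic near $z$ is costly. Apart from a crude H\"older bound, it needs no information about $g$ away from $z$.

\begin{lemma}\label{LemTwo}
There is an absolute constant $C_0$ with the following property. Let $\lambda>0$ and let $g$ be $\F_{\sigma_z}$-measurable. On the event
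\[
\|g\|_{1/3}\leq1/\eps,\qquad\eps^2+\osc_{z,\eta}(g)\leq\lambda,\qquad|(g,\psi_z)|>C_0\lambda,
\]
we have $\PP(\cost_z(g)\geq\lambda\mid\F_{\sigma_z})\geq p_z^\eta$.
\end{lemma}
\begin{proof}
Fix the curve up to time $\sigma=\sigma_z$. If the conclusion fails, there are two continuations, one in $E_1$ and one in $E_2$, each of cost less than $\lambda$. We show that this implies $|(g,\psi_z)|\leq C\lambda$.

For continuation number $r$, take $e$ of norm less than $\lambda$ satisfying \eqref{EqCost}, and put $F_r=\int H_ue_u\,du$. By \eqref{EqDual}, $F_r\in H^1_0(D_\sigma)$ and $\|F_r\|_\nabla\leq\lambda$. Hardy's inequality $\int F^2/\dist(\cdot,\partial D)^2\leq16\int|\nabla F|^2$ for simply connected domains \cite{An86} gives $\int_{\Bl(z,\eps)}F_r^2\leq C\eps^2\lambda^2$.

The function $(P_{\sigma'_z}-P_\sigma)g$ has norm $O(1/\eps)$ in $\Cc^{1/3}$. By \eqref{EqCost}, on $\Bl(z,\eps/2)$ it is therefore within $C\eps^2$ of the mollification $\widetilde F_r$ of $F_r$ at scale $\eps^9$. On the new arc it equals $g-P_\sigma g$. Let $F=\chi(|\widetilde F_1|+|\widetilde F_2|)$, where $\chi$ is a cutoff at scale $\eps$, equal to $1$ on $\Bl(z,\eps/4)$ and supported in $\Bl(z,\eps/2)$. Then $\|F\|_\nabla\leq C\lambda$, and
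\[
|g-P_\sigma g|\leq F+C\eps^2\qquad\text{on the union of the two arcs.}
\]

Let $\Omega$ be the union of those components of the complement of the two arcs which meet the support of $\psi_z$. The crossings form a grid, so each such component has diameter at most $\eta\eps$, and $P_\sigma g$ is harmonic near $\overline\Omega$. Denote by $g^*$ and $F^*$ the functions obtained from $g$ and $F$ by harmonic replacement in $\Omega$. By the maximum principle, $|g-g^*|\leq\osc_{z,\eta}(g)$ and $|g^*-P_\sigma g|\leq F^*+C\eps^2$ in $\Omega$. Since $(P_\sigma g,\psi_z)=0$ and $|\Delta\psi_z|\leq C\eps^{-2}$, we get
\[
|(g,\psi_z)|=|(g-P_\sigma g,\psi_z)|\leq C\lambda+C\eps^{-2}\int F^* .
\]
Harmonic replacement lowers the Dirichlet norm, and $F^*$ is supported in $\Bl(z,\eps/2)$. By the Poincar\'e inequality the last term is $O(\lambda)$.
\end{proof}

\subsection{Most trials are biased}
Call a family of trials \emph{negligible} if, for every $\delta>0$, the probability that it has more than $\delta\eps^{-3/2}$ members tends to $0$. Here we first take $\limsup_{\eps\to0}$, and then the limit in the indicated parameter.

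\begin{lemma}\label{LemNeg}
The following families are negligible.
\begin{enumerate}
\item For fixed $\eta$, the trials with $p_z^\eta<p$, as $p\to0$.
\item The trials of duration greater than $\eps^{1.52}$.
\item For fixed $c>0$, the trials with $\osc_{z,\eta}(Kh_{\sigma_z})>c\eps^{3/4}$, as $\eta\to0$.
\item The trials with $|(Kh_{\sigma_z},\psi_z)|\leq(\rho\eps)^{3/4}$, as $\rho\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of items (1)--(3)]
The set $\mathcal Z$ has $O(\eps^{-2})$ points, and $\PP(t_z<\infty)=O(\eps^{1/2})$. The probability $\PP(\sigma_z<\infty,\,p_z^\eta<p\mid\F_{t_z})$ depends only on $w_z,\eta,p$. It tends to $0$ as $p\to0$ for each value of $w_z$, and it tends to $0$ uniformly in $p$ as $|w_z|\to\infty$. This proves (1).

Subadditivity of capacity gives $\sigma_z'-\sigma_z\leq CY_{t_z}(z)^2$. By \eqref{EqY}, a trial as in (2) occurs at $z$ with probability $O(\eps^{1.3-0.76})=o(\eps^{1/2})$. This proves (2).

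The set $\mathcal Z$ has $O(1/\eps)$ columns $I$. By \eqref{EqRect}, the number of trials in a column has norm $O(\eps^{-1/2})$ in $L^2(\PP)$. So for any events $A_I$,
\begin{equation}\label{EqCol}
\E\,\#\{\text{trials in columns $I$ for which $A_I$ occurs}\}\leq C\eps^{-3/2}\max_I\PP(A_I)^{1/2}.
\end{equation}
By \eqref{EqKolm} and Kolmogorov's criterion on an interval of length $2\eps$, the supremum of $\osc_{z,\eta}(Kh_t)$ over $z\in I$ and $t\leq\bar T$ has norm $O(\eta^{1/2}\eps^{3/4})$ in $L^2(\PP)$. Together with \eqref{EqCol} this proves (3).
\end{proof}

\begin{proof}[Proof of item (4)]
The quantity in (4) is the value of a martingale. Each trial moves this martingale, and so not many trials can take place while it is close to zero.

For a column $I$ with abscissa $s_I$, put $\Psi_{I,j}=\eps\psi((s-s_I)/\eps)\sin(j\theta)$. Let $X^I_t=((h_t,\Psi_{I,j}))_{j=1,2}$, stopped at $\bar T$. By \eqref{EqBDG}, $\E\sup_t|X_t^I|^2\leq C\eps^{3/2}$. Define
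\[
g_{I,\vartheta}=\frac2\pi\sum_{j=1,2}k_j\sin(j\vartheta)\Big(\int\psi(x)\cos(j\eps x)\,dx\Big)\Psi_{I,j}.
\]
For $z\in I$ we have $K\psi_z=g_{I,\Im z}$, and hence $(Kh_t,\psi_z)=(h_t,g_{I,\Im z})$. A direct computation gives $(g_{I,\vartheta},\psi_z)=c\,\eps\,\mathsf k(\vartheta,\Im z)+O(\eps^2)$ with $c>0$. The functions $g_{I,\vartheta}$ are uniformly Lipschitz.

If $\rho$ is small and $|\vartheta-\Im z|\leq2\rho$, then $|\mathsf k(\vartheta,\Im z)|$ is bounded below by the choice of $U$. So Lemma \ref{LemTwo} applies to $g_{I,\vartheta}$ with $\lambda=c_2\eps$ and $\eta=\eta_0$, for constants $c_2\leq1$ and $\eta_0$ which do not depend on $\rho$. By \eqref{EqHad} we may take $e_u=v_u(g_{I,\vartheta})$ in \eqref{EqCost}. Therefore the bracket of $(h_t,g_{I,\vartheta})$ grows by at least $c_2^2\eps^2$ during the trial, with conditional probability at least $p_z^{\eta_0}$.

Stop this martingale when the trial ends or when it has moved by $\eps$ since $\sigma_z$. On the event just described, either its bracket increment or its squared displacement is at least $c_2^2\eps^2$. These two quantities have the same conditional mean, so
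\begin{equation}\label{EqPush}
\E[\text{stopped bracket increment}\mid\F_{\sigma_z}]\geq\tfrac12c_2^2\eps^2p_z^{\eta_0}.
\end{equation}

Let $T_0=0$, and let $T_{l+1}$ be the first time after $T_l$ at which $|\gamma-\gamma(T_l)|=\rho$, capped at $\bar T$. The $\SLE_4$ trace has finite $q$-variation for every $q>3/2$ \cite{FT17}. So with probability tending to $1$ as $\rho\to0$, the sequence reaches $\bar T$ within $\rho^{-2}$ steps. Consider the pairs $(l,I)$ with $l\leq\rho^{-2}$ and $|s_I-\Re\gamma(T_l)|\leq2\rho$. There are $O(\rho^{-1}\eps^{-1})$ of them. For each, set $X_t^{l,I}=(h_t,g_{I,\Im\gamma(T_l)})$ for $t\geq T_l$.

Put $\Lambda=(\rho\eps)^{3/4}$. Apply It\^o's formula to a function whose second derivative is $\mathbf 1_{[-3\Lambda,3\Lambda]}$, and then use the Cauchy--Schwarz inequality and the orthogonality of the increments of $X^I$. This gives
\begin{equation}\label{EqLocal}
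\begin{split}
\E\sum_{(l,I)}\int_{T_l}^{T_{l+2}}\mathbf 1_{|X^{l,I}|\leq3\Lambda}\,d\langle X^{l,I}\rangle&\leq C\Lambda\,\E\sum_{(l,I)}|X^I_{T_{l+2}}-X^I_{T_l}|\\
&\leq C\Lambda(\rho\eps)^{-1/2}\big(\eps^{-1}\eps^{3/2}\big)^{1/2}=C\rho^{1/4}\eps^{1/2}.
\end{split}
\end{equation}
A trial at $z\in I$ which starts in $[T_l,T_{l+1})$ ends by $T_{l+2}$ and has $|z-\gamma(T_l)|\leq2\rho$. Also $\eps\leq\Lambda$ for small $\eps$. By \eqref{EqPush} and \eqref{EqLocal}, the expected number of such trials with $l\leq\rho^{-2}$, $|X^{l,I}_{\sigma_z}|\leq2\Lambda$ and $p_z^{\eta_0}\geq p$ is at most $Cp^{-1}\rho^{1/4}\eps^{-3/2}$.

Finally, $|(Kh_{\sigma_z},\psi_z)-X_{\sigma_z}^{l,I}|\leq C\rho\sup_t|X^I_t|$. The right side exceeds $\Lambda$ with probability $O(\rho^{1/2})$, and by \eqref{EqCol} the trials in such columns are negligible. Letting $\rho\to0$ and then $p\to0$, and using item (1), we obtain (4).
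\end{proof}

\subsection{The total cost}
The cost of a trial involves $Kh$ frozen at time $\sigma_z$, while $\beta_u$ involves its value at time $u$. We now check that the difference is harmless.

\begin{lemma}\label{LemTotal}
On the event $\mathcal E$, the sum of $\cost_z(Kh_{\sigma_z})^2$ over the trials which end before $T$ and last at most $\eps^{1.52}$ tends to $0$ in probability.
\end{lemma}
\begin{proof}
Consider a time $u$ in the trial at $z$, and write $\sigma=\sigma_z$ and $\mathfrak d=h_u-h_\sigma$. Note that $|\mathfrak d|\leq\pi$. Let $\chi_z$ be a cutoff at scale $\eps$, equal to $1$ on $\Bl(z,\eps)$ and supported in $\Bl(z,2\eps)$. Put $\phi_{s,j}=\chi_z\cdot(\Gamma_{s,j}-\Gamma_{s,j}(z))$ and decompose
\[
K\mathfrak d=Q_u+R_u,\qquad R_u=\sum_{j=1,2}k_j\,(\mathfrak d,\phi_{s,j})\sin(j\theta).
\]

We first bound $Q_u$. We claim that $|(\mathfrak d,\phi)|\leq C\|\phi\|_\infty$ for smooth $\phi$ which are constant on $\Bl(z,\eps)$. Since $|(\mathfrak d,\chi_z)|\leq C$, we may assume that the constant is zero. Let $\chi'$ be a cutoff at scale $\eps$, equal to $1$ on $\Bl(z,\eps/2)$ and supported in $\Bl(z,\eps)$. The boundary values of $\mathfrak d$ vanish off $\gamma[\sigma,u]$. Hence, outside $\Bl(z,\eps)$,
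\[
|\mathfrak d|\leq\pi P_u\chi'=\pi(P_u\chi'-\chi')\leq\tfrac12G_u|\Delta\chi'| .
\]
By \eqref{EqOcc}, the integral of $|\mathfrak d|$ over $N_\delta(u)\setminus\Bl(z,\eps)$ is $O(\delta^2)$. As in Lemma \ref{LemV}, this gives $|(\mathfrak d,\phi)|\leq C\max_{l\leq2}\delta^l\|\nabla^l\phi\|_\infty$, and letting $\delta\to0$ proves the claim.

The functions $\Gamma_{s,j}-\phi_{s,j}$ are constant on $\Bl(z,\eps)$. In the supremum norm they are bounded and Lipschitz in $s$. Their mollifications in $s$ are smooth, and applying the claim to these gives $\|Q_u\|_{0.9}\leq C$.

Next we bound $R_u$. We have
\[
\Big\|\sup_{t\leq\bar T}|(h_t,\phi_{s,j}-\phi_{s',j})|\Big\|_{L^q(\PP)}\leq C_q\,\eps^{1/4}|s-s'|^{3/4}.
\]
For $|s-s'|\geq\eps$ this holds because $\|\phi_{s,j}\|_\nabla\leq C\eps$. For $|s-s'|<\eps$ it follows from the dyadic decomposition used for \eqref{EqKolm}, where the rectangles now have height $4\eps$ and widths between $|s-s'|$ and $\eps$. Set $\delta=10^{-7}$. By Kolmogorov's criterion with $q$ large and a union bound over $z$, with probability tending to $1$,
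\[
\|R_u\|_{3/4-\delta}\leq\eps^{1/5}\qquad\text{at all times $u$ of all trials.}
\]

Let $J=\lceil10^5\log_2(1/\eps)\rceil$, and on each trial define
\[
e_u=\beta_u-v_u(m_u-Kh_u+Q_u)-\sum_{l\leq J}v_u(R_u^{(l)}).
\]
Then $e_u-v_u(Kh_\sigma)=\sum_{l>J}v_u(R_u^{(l)})=O(\eps^{100}V^{0.748}(u))$. By \eqref{EqHad}, Lemma \ref{LemLp} and H\"older's inequality, with probability tending to $1$ this $e$ satisfies \eqref{EqCost} for $g=Kh_\sigma$ in every trial.

It remains to bound the $L^2$ norm of $e$ over the union of the trials in the statement. By \eqref{EqV2}, the last term of $e$ has norm $O(\eps^{1/5}2^{2\delta J})=O(\eps^{0.18})$. By \eqref{EqRem}, the other terms are dominated by $|\beta|+C'V^{0.9}$, with a random $C'$ which does not depend on $\eps$. On $\mathcal E$ this is a fixed element of $L^2[0,T]$. The expected number of trials is $O(\eps^{-3/2})$, so the length of the union tends to $0$ in probability. The lemma follows.
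\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDrift}, item (2)]
Fix $\delta>0$. Put $\lambda=(\rho\eps)^{3/4}/C_0$. Call a trial \emph{good} if $p_z^\eta\geq p$ and $g=Kh_{\sigma_z}$ satisfies the three conditions of Lemma \ref{LemTwo}. By Lemmas \ref{LemHolder} and \ref{LemNeg}, we can choose $\rho$, then $\eta$, then $p$, so that for small $\eps$, with probability at least $1-\delta$, all but $\delta\eps^{-3/2}$ trials are good.

Let $\nu$ be the number of good trials starting before $T$, and let $\nu'$ count those among them with $\cost_z(Kh_{\sigma_z})\geq\lambda$. Since trials are disjoint, the indicators counted by $\nu'$ are orthogonal once they are centered given $\F_{\sigma_z}$. There are $O(\eps^{-2})$ of them. So Lemma \ref{LemTwo} gives $\nu'\geq p\nu-O(\eps^{-1})$, where the error is bounded in $L^2(\PP)$.

On the other hand, Lemmas \ref{LemTotal} and \ref{LemNeg}(2) show that $\eps^{3/2}\nu'\to0$ in probability on $\mathcal E$. Hence the same is true of $\eps^{3/2}\nu$. A point $z\in\mathcal Z\cap N_{c_1\eps}(T)$ has $\sigma_z<T$, and $\delta$ was arbitrary. Therefore
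\begin{equation}\label{EqFew}
\eps^{3/2}\,\#\big(\mathcal Z\cap N_{c_1\eps}(T)\big)\to0\qquad\text{in probability on }\mathcal E .
\end{equation}

Apply \eqref{EqFew} to a fixed number of translates of $\eps\Z^2$ whose union is $c_1\eps/2$-dense. Almost surely every subarc of $\SLE_4$ has positive $3/2$-dimensional Minkowski content \cite[Theorem 1.1]{LR15}. It follows that, almost surely on $\mathcal E$, no subarc of $\gamma[0,T]$ lies in the interior of $U$. But $\mathsf k(\theta,\theta)\neq0$ for all small $\theta>0$, so some subarc does lie in the interior of such a rectangle with rational corners. Hence $\PP(\mathcal E)=0$.
\end{proof}

\section{Proof of Theorems \ref{ThmMain} and \ref{ThmApprox}}\label{Sec4}

Keep $\alpha$ and $\alpha'$ from the end of Section \ref{Sec2}. For an arbitrary curve, let $\tau_n$ be the infimum of the times $t$ at which one of the following fails:
\begin{itemize}
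\item $\gamma[0,t]\subset\{|s|<n,\ \theta<\pi-1/n\}$, and \eqref{EqSlice} holds at time $t$ with $L=n$;
\item $\|h_t\|_{L^2}$, $\|Kh_t\|_{\alpha'}$ and the norm of $(1+KP_t)^{-1}$ on $\Cc^0$ are at most $n$;
\item the norm of $V^\alpha$ is at most $n$, in $L^2[0,t]$ if $\kappa<4$ and in $L^1[0,t]$ if $\kappa=4$.
\end{itemize}
This is a bounded stopping time, and by Section \ref{Sec2} it increases to infinity almost surely for $\SLE_\kappa$. On $[0,\tau_n]$ the function $h_t$ is weakly continuous in $L^2$, so the bounds persist at time $\tau_n$. As before, $m_t$ is continuous in $\Cc^\alpha$ on this interval, and it is bounded in $\Cc^{\alpha'}$ by a deterministic constant.

\begin{proof}[Proof of Theorem \ref{ThmApprox}]
In the coupling of the GFF with $\SLE_\kappa$, the conditional law of the field at a stopping time $\sigma$ is Gaussian with mean $h_\sigma$ and covariance $1-P_\sigma$ \cite{SS13,Sh16,MS16}. The law of $\Phi_N$ is obtained by weighting the GFF $\Phi^0$ with
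\[
\det(1+K_N)^{-1/2}\exp\big(\tfrac12(\Phi^0,K_N(1+K_N)^{-1}\Phi^0)\big).
\]
This weight involves finitely many coordinates. Completing the square shows that the conditional law of $\Phi_N$ is given by \eqref{EqCond} with $K_N$ in place of $K$. We mark these objects with a superscript $N$. The same computation gives
\[
\ell_t^N=\det(1+K_NP_t)^{-1/2}\exp\big(\tfrac12(h_t,m_t^N)\big).
\]
Since $\ell^N$ is a martingale and the matrix elements of $P_t$ have finite variation, It\^o's formula gives $d\ell^N_t=\ell_t^N\beta_t^N\,dB_t$ with $\beta_t^N=v_t(m_t^N)$.

The projection $J_N$ keeps the values of the $j$th mode at the grid points and interpolates by bounded solutions of $f''=j^2f$. It is therefore bounded on $\Cc^{0.45}$ and on $\Cc^{\alpha'}$, uniformly in $N$. On functions with two modes it tends to the identity, uniformly over compact subsets of $\Cc^0$. By Lemma \ref{LemFred}, uniformly in $t\leq\tau_n$, we get $K_NP_t\to KP_t$ in operator norm and $K_Nh_t\to Kh_t$ in $\Cc^0$. Hence $m^N_t\to m_t$ in $\Cc^0$.

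The identity $m^N_t=K_Nh_t-K_NP_tm_t^N$ bounds $m_t^N$ in $\Cc^{\alpha'}$, so the convergence holds in $\Cc^\alpha$. Thus
\begin{equation}\label{EqConv}
|\beta^N_t-\beta_t|\leq o(1)\,V^\alpha(t)\qquad\text{on }[0,\tau_n],
\end{equation}
with a deterministic $o(1)$. If $\kappa<4$, it follows that
\[
\ell_t^N\to\ell_t:=\exp\Big(\int_0^t\beta_u\,dB_u-\frac12\int_0^t\beta_u^2\,du\Big)>0
\]
in probability. If $\kappa=4$, then \eqref{EqConv}, Fatou's lemma and Theorem \ref{ThmDrift} give $\int_0^t(\beta^N)^2\to\infty$ almost surely. Since $\E\big[(\ell_t^N)^{1/2}\exp(\frac18\int_0^t(\beta^N)^2)\big]\leq1$, we get $\ell^N_t\to0$ in probability.
\end{proof}

\begin{lemma}\label{LemNec}
Let $\gamma[0,\tau]$ be a $\kappa$-flow line with $\kappa\leq4$. Up to time $\tau\wedge\tau_n$, the process $B_t-\int_0^t\beta_u\,du$ is a Brownian motion.
\end{lemma}
\begin{proof}
We stop all processes at $\tau\wedge\tau_n$. By Definition \ref{DefFlow}, $(M_t,\phi)$ is a martingale for each test function $\phi$. The functions $h_t$ and $P_tm_t$ are harmonic in the band $A=\{\theta>\pi-1/n\}$. So for $\phi\in C_c^\infty(A)$ this martingale equals $(m_t,\phi)$.

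Take $\phi=f(s)\omega(\theta)$, with $\omega$ orthogonal to exactly one of $\sin\theta$ and $\sin2\theta$. Since $m_t$ has only two modes, we find that $\int\widehat m_{t,j}(j^2f-f'')\,ds$ is a martingale for $j=1,2$ and all $f\in C_c^\infty(\R)$. The functions $j^2f-f''$ are dense in $L^1(\R)$, and $m_t$ is bounded in $\Cc^\alpha$. Hence $m_t(z)$ is a martingale for every $z$. It follows that $(h_t-P_tm_t)(z)=(M_t-m_t)(z)$ is a martingale for $z\in A$.

For $u<t$ and $z\in A$, we conclude that
\[
h_t-h_u-(P_t-P_u)m_t=(h_t-P_tm_t)-(h_u-P_um_u)+P_u(m_t-m_u)
\]
has conditional mean zero at $z$ given $\F_u$. Sum this over a partition, use \eqref{EqHad}, and let the mesh tend to $0$. The function $Y_u$ dominates a fixed multiple of the Poisson kernel of $A$ at $i\pi$, so $H_u(z)$ is bounded and dominated convergence applies. We find that $h_t(z)-\int_0^tH_u(z)\beta_u\,du$ is a martingale.

In particular $\arg Z_t(z)$ is a semimartingale, and hence so is $B$. Let $B^{\mathrm{fv}}$ be its finite variation part. It\^o's formula gives $dh_t=H_t\,dB_t+\sqrt\kappa\,\Im(Z_t^{-2})(d\langle B\rangle_t-dt)$. Therefore
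\[
\Im(2/Z_t)\,(dB^{\mathrm{fv}}_t-\beta_t\,dt)+\sqrt\kappa\,\Im(Z_t^{-2})\,(d\langle B\rangle_t-dt)=0\qquad\text{on }A .
\]
The two coefficients are linearly independent functions of $z$, so both differentials vanish. L\'evy's characterization completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}, item (1)]
Let $\PP$ be the $\SLE_\kappa$ law. For large $N$, the integrals of $\beta^2$ and $(\beta^N)^2$ over $[0,\tau_n]$ are bounded by a deterministic constant. So $\ell_{\tau_n}\PP$ is a probability measure equivalent to $\PP$, and $\ell^N_\sigma\to\ell_\sigma$ in $L^1$ for stopping times $\sigma\leq\tau_n$.

For a test function $\phi$, put $\mathcal X_t=\exp(i(M_t,\phi)-\frac12(\Sigma_t\phi,\phi))$. Since $\mathcal X^N_t$ is a conditional characteristic function of $\Phi_N$, we have
\[
\E[\ell^N_{\tau_n}\mathcal X^N_{\tau_n}\mid\F_\sigma]=\ell^N_\sigma\mathcal X^N_\sigma .
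\]
The convergences in the proof of Theorem \ref{ThmApprox} give $\mathcal X^N\to\mathcal X$, so this identity holds without the superscripts. They also give $0\leq(\Sigma_t\phi,\phi)\leq C\|\phi\|^2_\nabla$.

Now sample $\gamma[0,\tau_n]$ from $\ell_{\tau_n}\PP$, and then sample a Gaussian field with mean $M_{\tau_n}$ and covariance $\Sigma_{\tau_n}$. The identity says that the conditional characteristic function of this field given $\F_\sigma$ is $\mathcal X_\sigma$. Taking $\sigma=0$ shows that the field has the law of $\Phi$, so $\gamma[0,\tau_n]$ is a $\kappa$-flow line. Uniqueness of its law follows from Lemma \ref{LemNec} and Girsanov's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}, item (2)]
Suppose that the two laws are not singular. Then some nonzero measure $\mu$ on curves of duration $t$ is dominated by both. After restricting $\mu$, we may assume that $\tau_n\geq t$ holds $\mu$-almost everywhere for some $n$. By Theorem \ref{ThmDrift}, $\int_0^t\beta^2=\infty$ holds $\mu$-almost everywhere. Put
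\[
S_L=\int_0^t\beta_u\mathbf 1_{|\beta_u|\leq L}\,dB_u,\qquad I_L=\int_0^t\beta_u^2\mathbf 1_{|\beta_u|\leq L}\,du .
\]
The stochastic integrals defined under the two laws agree $\mu$-almost everywhere, because both are limits in probability of one sequence of elementary integrals.

For $\SLE_4$, the variable $S_L$ is the value of a continuous martingale with bracket $I_L$. For the level line, the same is true of $S_L-I_L$ by Lemma \ref{LemNec}. We have $I_L\to\infty$ as $L\to\infty$. By a time change and the law of large numbers for Brownian motion, $S_L/I_L$ then tends in $\mu$-measure both to $0$ and to $1$. This is a contradiction.
\end{proof}

\end{document}
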